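# BEST RESPONSE DYNAMICS FOR SEMICONTINUOUS ZERO–SUM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofbauer and Sorin proved that the duality gap decays at least like $e^{-t}$ under the best response dynamics of a continuous concave–convex game on compact convex sets of finite dimension. We prove the same estimate, along every solution, on closed convex subsets of arbitrary Hausdorff locally convex spaces. The payoff is bounded and concave–convex, and is only assumed upper semicontinuous in the maximizer's variable and lower semicontinuous in the minimizer's. Solutions exist under additional assumptions and may fail to exist without them. Examples show that boundedness and each of the two semicontinuities cannot be omitted. Nor can concavity be replaced by quasiconcavity, even for finite dimensional analytic payoffs arbitrarily close to a bilinear one.

## 1. Introduction.

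Under the best response dynamics each player moves towards a best response to the present strategy of the opponent. Up to a change of clock, this is Brown's fictitious play [3] in continuous time. In a matrix game the duality gap decays like $e^{-t}$ (Hofbauer [8], Harris [7]). Hofbauer and Sorin [9] extended this bound to jointly continuous concave–convex payoffs on compact convex subsets of Euclidean spaces. As they point out, the minmax theorem itself needs much less: Sion's version [16] allows infinite dimension, separate semicontinuity and quasiconcavity. We ask which of these three relaxations the dynamical result survives.

Several extensions are known. Barron, Goebel and Jensen [2] treat certain continuous payoffs that are not concave–convex. Ghosh [6] proves the exponential bound for socially concave games with several players, with continuous payoffs and compact action sets. On spaces of probability measures, Perkins and Leslie [13] and Lascu, Majka and Szpruch [10] prove convergence with an entropic regularization, which makes the responses unique and regular.

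We show that, for bounded payoffs, the estimate of [9] survives the first two relaxations together. It needs no compactness, separability, differentiability or regularization. For mixed extensions of bounded Borel games on Polish spaces, we determine exactly which combinations of separate semicontinuity guarantee it (Section 4.3). The third relaxation fails: there is an analytic payoff, linear for one player and linear-fractional for the other, for which an open set of trajectories stays away from the saddle points (Section 5.1). Existence of solutions is a separate matter. We prove it under further assumptions and show that it can fail for semicontinuous payoffs.

The proof in [9] uses the facts that a trajectory visits finitely many faces and that convex functions are locally Lipschitz inside each face. In our setting a trajectory may enter a new face at every instant, and the gap may jump. We replace the envelope theorem by an exchange of two time averages, in which the past responses of one player are traded for the future responses of the other. Concavity and convexity give the exchange the right sign, and afterwards upper semicontinuity suffices to pass to the limit.

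## 2. The main result.

Let $X$ and $Y$ be nonempty convex subsets of Hausdorff locally convex spaces $E$ and $F$. Player 1 chooses $x\in X$ and maximizes $U:X\times Y\to\mathbb R$, while player 2 chooses $y\in Y$ and minimizes. With the notation of [9], put

$$A(y)=\sup_{x\in X}U(x,y),\qquad B(x)=\inf_{y\in Y}U(x,y),\qquad V(x,y)=A(y)-B(x).\tag{1}$$

The gap $V$ takes values in $[0,+\infty]$, and its zeros are the saddle points. The best response sets, which may be empty, are

$$\mathrm{BR}_1(y)=\{x:U(x,y)=A(y)\},\qquad \mathrm{BR}_2(x)=\{y:U(x,y)=B(x)\},\tag{2}$$

and the *best response dynamics* is

$$\dot x\in \mathrm{BR}_1(y)-x,\qquad \dot y\in \mathrm{BR}_2(x)-y.\tag{3}$$

Call a curve $x:[0,+\infty)\to X$ *regular* if $\ell\circ x$ is locally absolutely continuous for every continuous linear form $\ell$, and if at almost every $t$ its difference quotients converge weakly to some $\dot x(t)\in E$. A *solution* is a pair of regular curves satisfying (3) almost everywhere. This is the usual notion in finite dimension, and in Banach spaces it includes the strong solutions. We write $\alpha=x+\dot x$, $\beta=y+\dot y$ and $v(t)=V(x(t),y(t))$.

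The standing assumptions are the following.

**(H1)** Each $U(\cdot,y)$ is concave and u.s.c. on $X$, and each $U(x,\cdot)$ is convex and l.s.c. on $Y$.

**(H2)** All best responses lie in convex sets $X_0\subset X$ and $Y_0\subset Y$, closed in $E$ and $F$, such that $U$ is bounded on $X_0\times Y_0$.

If $X,Y$ are closed and $U$ is bounded, (H2) holds with $X_0=X$ and $Y_0=Y$. A third assumption is used only for existence.

**(H3)** $X_0$ and $Y_0$ are compact and metrizable, and $\mathrm{BR}_1,\mathrm{BR}_2$ have nonempty values and closed graphs.

**Theorem.** *Assume (H1) and (H2).*

*(i) Under (H3), a solution of (3) starts from every point of $X\times Y$. If instead $X,Y$ are compact and finite dimensional and $U$ is bounded, a solution starts from every point of the relative interior of $X\times Y$.*

*(ii) For every solution of (3), $v(t)$ is finite for $t>0$ and $e^tv(t)$ is nonincreasing on $[0,+\infty)$. In particular $\dot v\le -v$ almost everywhere and*

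$$v(t)\le e^{-t}v(0),\tag{4}$$

*with equality if $U$ is affine in each variable.*

*Consequently the game has a value as soon as one solution exists. If $X_0,Y_0$ are compact, every solution converges to the set of saddle points. The convergence is uniform over all solutions if $X,Y$ are compact and $U$ is bounded.*

The games of [9] satisfy (H1)–(H3). The only conclusion of [9, Theorem] that we do not retain is the absolute continuity of $v$, which is false in this generality (Section 5.3).

More generally, (H1)–(H3) hold for

$$U(x,y)=G(x,y)-c_1(x)+c_2(y),$$

where $G$ is bounded, continuous and concave–convex, and $c_1,c_2$ are convex with compact metrizable sublevel sets. Indeed, best responses exist and lie in $\{c_i\le\min c_i+2\sup|G|\}$, and the inequalities defining them pass to the limit.

This covers all continuous concave–convex games on compact metrizable convex sets. It also covers games on probability measures over Polish spaces with relative entropies as costs, $X$ and $Y$ being the sets of measures of finite entropy. For bilinear $G$ with entropic costs on subsets of $\mathbb R^d$, (4) is [10, Corollary 2.5]. For nonlinear $G$ the flow of [10] responds to a linearized payoff and differs from (3).

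Part (i) is proved in Section 3.1 and the rest in Section 4.1.

## 3. Properties of the trajectories.

We assume (H1) and (H2) throughout this section. Closed convex sets are weakly closed, so the semicontinuities in (H1) also hold for the weak topologies.

### 3.1. Existence.

The argument is the classical polygonal construction [1, Chapter 2], carried out after an embedding in Hilbert space.

*Proof of part (i).* Assume (H3) and fix $(x_0,y_0)$. The convex hull $K$ of $\{x_0\}\cup X_0$ is a continuous Hausdorff image of $[0,1]\times X_0$, so it is compact and metrizable. Hence countably many continuous linear forms separate its points. Scale them so that the $k$-th is bounded by $2^{-k}$ on $K$. They then define an affine homeomorphism of $K$ onto a norm compact convex set of square summable sequences. We identify $K$ with this image, and do the same for the convex hull $L$ of $\{y_0\}\cup Y_0$.

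Define $x_n,y_n$ recursively as follows. On $[k/n,(k+1)/n)$ let $\alpha_n$ be a constant element of $\mathrm{BR}_1(y_n(k/n))$, and put

$$x_n(t)=e^{-t}x_0+\int_0^te^{r-t}\alpha_n(r)\,dr .\tag{5}$$

Define $\beta_n$ and $y_n$ symmetrically. These curves are equi-Lipschitz in $K\times L$. Along a subsequence they converge locally uniformly to some $(x,y)$, and $(\alpha_n,\beta_n)$ converges weakly in $L^2_{\rm loc}$ to some $(\alpha,\beta)$. The limits satisfy (5).

By compactness and closedness of the graph, the distance from $\alpha_n(t)$ to $\mathrm{BR}_1(y(t))$ tends to $0$ for each $t$. This set is closed and convex, so Mazur's lemma gives $\alpha(t)\in\mathrm{BR}_1(y(t))$ almost everywhere.

A continuous linear form $\ell$ on $E$ is a continuous affine function on $K$, so it commutes with the average in (5). Thus $\ell\circ x$ is absolutely continuous. A Lebesgue point of $\alpha$ is a Lebesgue point of every $\ell\circ\alpha$, and at such a point $x$ has weak derivative $\alpha(t)-x(t)$ in $E$. The same holds for $y$, so $(x,y)$ is a solution.

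Now consider the finite dimensional case, with $(x_0,y_0)$ in the relative interior. Best responses exist by compactness and (H1). Up to time $T$, the construction uses $\mathrm{BR}_1$ only on $Y^T=e^{-T}y_0+(1-e^{-T})Y$, a compact subset of the relative interior of $Y$. The uniformly bounded convex functions $U(x,\cdot)$ are equi-Lipschitz there [14, Theorem 10.6]. Hence $U$ is jointly u.s.c. on $X\times Y^T$ and $A$ is continuous on $Y^T$, so the graph of $\mathrm{BR}_1$ over $Y^T$ is closed. The same is true for player 2, and the preceding argument applies. □

### 3.2. Averages along a path.

A *path* is a pair of regular curves with $\alpha(t)\in X_0$ and $\beta(t)\in Y_0$ almost everywhere. Every solution is a path. We use the clock $s=e^t\ge1$ of fictitious play and put

$$P(s)=x(\ln s),\quad Q(s)=y(\ln s),\quad p(s)=\alpha(\ln s),\quad q(s)=\beta(\ln s).$$

Then $p$ and $q$ are the weak derivatives of $sP(s)$ and $sQ(s)$. For an interval $I=[r,s]$ of length $|I|>0$, let

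$$p_I=\frac{sP(s)-rP(r)}{s-r},\qquad q_I=\frac{sQ(s)-rQ(r)}{s-r}.\tag{6}$$

If $I$ is cut into finitely many intervals $J$, then $p_I$ is the convex combination of the $p_J$ with weights $|J|/|I|$, and likewise for $q$.

To avoid measurability assumptions we use lower and upper integrals of bounded functions. Here $\underline{\int} f$ is the supremum of the integrals of the integrable minorants of $f$, and $\overline{\int} f=-\underline{\int}(-f)\ge\underline{\int} f$. Both are monotone and additive over adjacent intervals. For uniformly bounded $f_n$ on a bounded interval, Fatou's lemma applied to measurable minorants gives

$$\limsup_n\underline{\int} f_n\le\underline{\int}\limsup_n f_n .\tag{7}$$

**Lemma 1.** *Along any path the following hold.*

*(a) $p_I\in X_0$ and $q_I\in Y_0$. For almost every $s$, $p_I\to p(s)$ and $q_I\to q(s)$ weakly as $I$ shrinks to its endpoint $s$.*

*(b) If $\phi$ is bounded, concave and u.s.c. on $X_0$, and $\psi$ is bounded, convex and l.s.c. on $Y_0$, then*

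$$\overline{\int_I}\phi(p(s))\,ds\le|I|\,\phi(p_I),\qquad |I|\,\psi(q_I)\le\underline{\int_I}\psi(q(s))\,ds .$$

*Proof.* By absolute continuity, every continuous affine function $\ell$ on $F$ satisfies

$$|I|\,\ell(q_I)=\int_I\ell(q(s))\,ds.\tag{8}$$

So no such function strictly separates $q_I$ from the closed convex set $Y_0$, and $q_I\in Y_0$. The convergence in (a) is the definition of the weak derivative.

On $Y_0$ the function $\psi$ is the supremum of its continuous affine minorants. Applying (8) to each of them gives the second inequality in (b). The statements on $p$ are symmetric. □

### 3.3. An inequality for one player.

In this subsection only player 1 is assumed to best respond. Put $a(s)=sA(Q(s))$.

**Lemma 2.** *Consider a path with $p(s)\in\mathrm{BR}_1(Q(s))$ almost everywhere, and let $U\le M$ on $X_0\times Y_0$. For almost every $s$ and all $r\in[1,s)$,*

$$a(s)\le a(r)+(s-r)\,U(p(s),q_{[r,s]}).\tag{9}$$

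*Moreover $a(s)-Ms$ is nonincreasing on $[1,+\infty)$ and finite for $s>1$.*

*Proof.* We have $Q(s)=\frac rsQ(r)+\frac{s-r}{s}q_{[r,s]}$. When $p(s)$ is a best response, convexity gives

$$a(s)=sU(p(s),Q(s))\le rU(p(s),Q(r))+(s-r)U(p(s),q_{[r,s]}),$$

which implies (9). Thus $a(s)\le a(r)+M(s-r)$ for every $r$ and almost every $s>r$.

Since $A$ is weakly l.s.c. and $Q$ is weakly continuous, $a$ is l.s.c. The last inequality therefore extends to all $s>r$. Finally, $a(r)$ is finite whenever a best response to $Q(r)$ exists, and this happens for $r$ arbitrarily close to $1$. □

One cannot simply let $r\uparrow s$ in (9): this would require upper semicontinuity in $y$, the opposite of what we have. The next proof moves the average from $q$ to $p$. For finite games the resulting inequality is the known no-regret property of continuous time fictitious play; see [12], [17].

**Proposition 3.** *Along any path with $p(s)\in\mathrm{BR}_1(Q(s))$ almost everywhere,*

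$$a(s_1)\le a(s_0)+\underline{\int_{s_0}^{s_1}}U(p(s),q(s))\,ds\qquad(1\le s_0<s_1).\tag{10}$$

*Proof.* Adding a constant to $U$ does not affect (10), so let $0\le U\le M$ on $X_0\times Y_0$. We may assume $a(s_0)<\infty$. By Lemma 2, $a$ is then bounded and measurable on $[s_0,s_1]$. For $n\ge2$ put

$$h=\frac{s_1-s_0}{n^2},\qquad \varepsilon=nh,\qquad I_k=[s_0+(k-1)h,\;s_0+kh]\quad(k\ge1).$$

Let $n<i\le n^2$ and $s\in I_i$. The interval $[s-\varepsilon,s]$ consists of the cells $I_j$ with $i-n<j<i$ and of at most two further pieces, of total length $h$. By (9) and convexity in $y$, for almost every such $s$,

$$\frac{a(s)-a(s-\varepsilon)}{\varepsilon}\le\frac1n\sum_{i-n<j<i}U(p(s),q_{I_j})+\frac Mn .$$

The right side is a bounded concave u.s.c. function of $p(s)$. Integrating over $I_i$ and using Lemma 1(b), we get

$$\int_{I_i}\frac{a(s)-a(s-\varepsilon)}{\varepsilon}\,ds\le\frac hn\sum_{i-n<j<i}U(p_{I_i},q_{I_j})+\frac{Mh}{n}.\tag{11}$$

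Sum (11) over $n<i\le n^2$. By Lemma 2, the left sides add up to

$$\frac1\varepsilon\int_{s_1-\varepsilon}^{s_1}a-\frac1\varepsilon\int_{s_0}^{s_0+\varepsilon}a\;\ge\;a(s_1)-a(s_0)-2M\varepsilon .$$

On the right we exchange the two sums and add nonnegative terms. This yields

$$a(s_1)-a(s_0)\le3M\varepsilon+\sum_{j=1}^{n^2}h\,\psi_j(q_{I_j}),\qquad\text{where }\ \psi_j=\frac1n\sum_{j<i<j+n}U(p_{I_i},\cdot).\tag{12}$$

Each $\psi_j$ is bounded, convex and l.s.c. on $Y_0$. For $r\in I_j$, the interval $[r,r+\varepsilon]$ contains the cells $I_i$ with $j<i<j+n$. Concavity in $x$ and $U\ge0$ give $\psi_j\le U(p_{[r,r+\varepsilon]},\cdot)$ on $Y_0$. Applying Lemma 1(b) to each term of (12), we obtain

$$a(s_1)-a(s_0)\le3M\varepsilon+\underline{\int_{s_0}^{s_1}}U(p_{[r,r+\varepsilon]},q(r))\,dr.\tag{13}$$

Let $n\to\infty$, so that $\varepsilon\to0$. By Lemma 1(a) and weak upper semicontinuity in $x$, the upper limit of the integrand is at most $U(p(r),q(r))$ for almost every $r$. Now (7) gives (10). □

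## 4. Convergence theorems.

### 4.1. Trajectories.

*End of the proof of the Theorem.* Given a solution, put $b(s)=sB(P(s))$ and $u(s)=U(p(s),q(s))$. Apply Proposition 3 to player 1, and then to player 2 with payoff $-U$. For $1\le s_0<s_1$ this gives

$$a(s_1)\le a(s_0)+\underline{\int_{s_0}^{s_1}}u,\qquad b(s_1)\ge b(s_0)+\overline{\int_{s_0}^{s_1}}u .\tag{14}$$

Hence $a(s)-b(s)=s\,v(\ln s)$ is nonincreasing. It is finite for $s>1$ by Lemma 2. Monotone functions are differentiable almost everywhere, so $\dot v\le-v$ and (4) follow.

Suppose that $U$ is affine in each variable, and normalize it as in Proposition 3. For almost every $r$ and all $s>r$,

$$a(s)\ge sU(p(r),Q(s))=a(r)+(s-r)\,U(p(r),q_{[r,s]}).\tag{15}$$

In particular $a(r)\le a(s)$, and lower semicontinuity of $a$ extends this to all $r<s$. Together with Lemma 2, this shows that $a$ is Lipschitz on $[1,+\infty)$. Letting $s\downarrow r$ in (15) and using lower semicontinuity in $y$ gives $a'\ge u$ almost everywhere. Symmetrically, $b$ is Lipschitz and $b'\le u$. So $a-b$ is also nondecreasing, and equality holds in (4).

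In all cases $v(t)\to0$, so $\inf A=\sup B$ and the game has a value.

Let $X_0,Y_0$ be compact. By Lemma 1(a) the solution stays in the compact set $K\times L$, where $K$ and $L$ are the convex hulls of $\{x(0)\}\cup X_0$ and $\{y(0)\}\cup Y_0$. Since $V$ is l.s.c., the sets $\{V\le\varepsilon\}\cap(K\times L)$ are nonempty and compact. As $\varepsilon\downarrow 0$ they decrease to a nonempty set of saddle points. Any open neighborhood of the saddle points contains one of these sets, and hence contains the solution from some time on.

If $X,Y$ are compact and $U$ is bounded, use $X\times Y$ in place of $K\times L$. The bound $v(t)\le2e^{-t}\sup|U|$ then makes this time independent of the solution. □

### 4.2. Payoffs.

The convergence of average payoffs in [9, Proposition 6] extends as well.

**Corollary 4.** *Assume (H1) and (H2), consider a solution with $v(0)<\infty$, and let $w$ be the value. For $s>1$, the lower and upper means of $U(p,q)$ over $[1,s]$ are within $v(0)/(s-1)$ of $w$.*

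*Proof.* Since $b(s)\le sw\le a(s)$, (14) gives

$$w-A(y(0))\le\underline{\int_1^s}(u-w)\le\overline{\int_1^s}(u-w)\le w-B(x(0)).$$

Both extreme terms have absolute value at most $v(0)$. □

### 4.3. Mixed extensions.

Let $S,\Omega$ be Polish spaces and let $g:S\times\Omega\to\mathbb R$ be bounded and Borel. Let $X=\Delta(S)$ and $Y=\Delta(\Omega)$ be the sets of Borel probability measures with the weak topology, and let $U(x,y)=\iint g\,dx\,dy$. For such games the semicontinuities need not be placed as in (H1).

**Proposition 5.** *Suppose that $g$ is separately u.s.c. in at least one of its variables, and separately l.s.c. in at least one of its variables. Then $v(t)=e^{-t}v(0)$ along every solution of (3).*

For example, continuity in the action of one player is enough, with no regularity beyond measurability in the other action. Section 5.2 shows that upper semicontinuity in both variables does not suffice, and neither does lower semicontinuity in both. So the proposition lists exactly those combinations of the four separate semicontinuity properties that guarantee (4).

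*Proof.* By Fatou's lemma and the portmanteau theorem, $U$ inherits each separate semicontinuity of $g$. Lemma 1(a) and identity (8) do not use (H1). The monotone class theorem extends (8) to integration against any bounded Borel function, and shows that $(s,r)\mapsto U(p(s),q(r))$ is measurable. In particular the functions $s\mapsto sU(x,Q(s))$, $x\in X$, are equi-Lipschitz, so $a$ is Lipschitz.

Inequalities (9) and (15) hold because $U$ is affine in $y$. Let $J\subset(1,+\infty)$ be a compact interval. By (9) and Fubini's theorem,

$$\int_J\frac{a(s)-a(s-\varepsilon)}{\varepsilon}\,ds\le\int_JU(p(s),q_{[s-\varepsilon,s]})\,ds=\int_JU(p_{[r,r+\varepsilon]},q(r))\,dr+O(\varepsilon).$$

Apply Fatou's lemma to the second integral if $U$ is u.s.c. in $y$, and to the third if it is u.s.c. in $x$. In either case $\int_Ja'\le\int_Ju$. Similarly, (15) gives

$$\int_J\frac{a(s+\varepsilon)-a(s)}{\varepsilon}\,ds\ge\int_JU(p(s),q_{[s,s+\varepsilon]})\,ds=\int_JU(p_{[r-\varepsilon,r]},q(r))\,dr+O(\varepsilon),$$

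and lower semicontinuity in either variable yields $\int_Ja'\ge\int_Ju$. Thus $a'=u$ almost everywhere.

The hypothesis is symmetric in the players, so $b$ is Lipschitz with $b'=u$ as well. Hence $a-b$ is constant. □

### 4.4. Several players.

Proposition 3 also applies to the socially concave games of Even-Dar, Mansour and Nadav [4]. For continuous payoffs on compact action sets, the following bound is due to Ghosh [6, Theorem 4.1].

**Corollary 6.** *Let $Z=Z_1\times\dots\times Z_N$ be a product of closed convex subsets of Hausdorff locally convex spaces. Let each payoff $U_i:Z\to\mathbb R$ be bounded, concave and u.s.c. in $z_i$, and convex and l.s.c. in $z_{-i}$. Suppose that $\sum_i\lambda_iU_i$ is concave and u.s.c. for some $\lambda_i>0$. Then along every solution of $\dot z_i\in\mathrm{BR}_i(z_{-i})-z_i$, the gap*

$$\sum_i\lambda_i\Big(\sup_{Z_i}U_i(\cdot,z_{-i}(t))-U_i(z(t))\Big)$$

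*is at most $e^{-t}$ times its initial value.*

*Proof.* The function $U(z',z)=\sum_i\lambda_i\big(U_i(z'_i,z_{-i})-U_i(z)\big)$ satisfies (H1) and (H2) on $Z\times Z$, and the gap is $A(z(t))$. Apply Proposition 3 to the path $x=y=z$. The integrand vanishes because $p=q$. □

## 5. Limits of the theorem.

### 5.1. Quasiconcave payoffs.

Let $X$ be the unit simplex of $\mathbb R^4$, with vertices $e_1,\dots,e_4$. Let $Y\subset\mathbb R^2$ be the parallelogram with vertices $f_1=(1,1)$, $f_2=(-1,0)$, $f_3=-f_1$ and $f_4=-f_2$. For $\kappa\ge1$ put

$$U_\kappa(x,y)=\frac{(x_1-x_3)\,y_1+\kappa\,(x_2-x_4)\,y_2}{x_1+x_3+\kappa\,(x_2+x_4)}.\tag{16}$$

This payoff is analytic and linear in $y$. It is linear-fractional in $x$, hence quasiconcave, so Sion's theorem applies. As $\kappa\downarrow1$ it tends, with all its derivatives, to $U_1$, which is bilinear on $X\times Y$.

**Proposition 7.** *For every $\kappa>1$ there is a nonempty relatively open set of initial conditions from which the solution of (3) for $U_\kappa$ is unique, satisfies $\liminf_{t\to\infty}v(t)>0$, and stays at a positive distance from the set of saddle points.*

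The mechanism is a cycle with geometrically growing phases, as in Shapley's non-zero-sum example [15]. Cycles are also known for strongly monotone games [6] and for players who do not maximize expected utility [11]. The point here is that the game is zero-sum and satisfies Sion's assumptions.

*Proof.* The payoff is the mean of the four numbers $y_1,y_2,-y_1,-y_2$ with weights proportional to $x_1,\kappa x_2,x_3,\kappa x_4$. Hence $A(y)=\|y\|_\infty$. Also $B\le0$, with equality at the center of $X$. So $V(x,y)\ge\|y\|_\infty$, and every saddle point has $y=0$.

Define

$$\eta=sQ,\qquad \zeta=s\,\big(-(P_1-P_3)-\kappa(P_2-P_4),\ P_1-P_3\big).$$

The best responses of player 1 are spanned by those $e_i$ for which the $i$-th of the numbers $\eta_1,\eta_2,-\eta_1,-\eta_2$ is largest. The best responses of player 2 are spanned by the $f_j$ selected in the same way by $\zeta$.

We have $\eta'=q$. Also $\zeta'=(-1,1)$ when $p=e_1$ and $\zeta'=(-\kappa,0)$ when $p=e_2$, with opposite values for $e_3$ and $e_4$. The system for $(\eta,\zeta)$ is therefore invariant under a change of sign.

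For $m_0,m_1,m_2>0$ put $d=m_0+m_1+2m_2$, and let $W(m_0,m_1,m_2)$ be the state

$$\eta=(m_0,-m_0),\qquad\zeta=(\kappa m_1+d,\ \kappa m_1-d).$$

From this state the solution runs through four phases.

| $(p,q)$ | duration in $s$ | final $\eta$ | final $\zeta$ |
|---|---|---|---|
| $(e_1,f_1)$ | $d$ | $(m_0+d,\ m_1+2m_2)$ | $(\kappa m_1,\ \kappa m_1)$ |
| $(e_1,f_2)$ | $2m_0$ | $(m_1+2m_2,\ m_1+2m_2)$ | $(\kappa m_1-2m_0,\ \kappa m_1+2m_0)$ |
| $(e_2,f_2)$ | $2m_1$ | $(2m_2-m_1,\ m_1+2m_2)$ | $(-\kappa m_1-2m_0,\ \kappa m_1+2m_0)$ |
| $(e_2,f_3)$ | $2m_2$ | $(-m_1,\ m_1)$ | $(-\kappa m_1-2m_0-2\kappa m_2,\ \kappa m_1+2m_0)$ |

The endpoints show that the indicated responses are the only best responses inside each phase. At the start of a phase, one player has a strict best response. That response persists for a short time and breaks the tie of the other player in the indicated way. So the solution is unique.

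The final state is $-W(m_1,m_2,m_3)$, where $m_3$ is given by the case $k=0$ of

$$m_{k+3}=m_k+\frac{\kappa-1}{2}\,(m_{k+1}+m_{k+2}).\tag{17}$$

All terms of this sequence are positive. By symmetry the pattern repeats forever, and round $k$ starts at $(-1)^kW(m_k,m_{k+1},m_{k+2})$.

The polynomial $z^3-\frac{\kappa-1}{2}(z^2+z)-1$ is negative at $1$, so it has a root $\rho>1$. The coefficients in (17) are positive, so induction gives $c\rho^k\le m_k\le C\rho^k$ for some $c,C>0$.

Round $k$ lasts $3m_k+3m_{k+1}+4m_{k+2}$, and therefore ends at a time $s=O(\rho^k)$. During this round the table gives $\|\eta\|_\infty\ge\min(m_k,m_{k+1})\ge c\rho^k$. Thus $\|y\|_\infty=\|\eta\|_\infty/s$ is bounded away from $0$, and so are $v$ and the distance to the saddle points.

It remains to find the open set. The states strictly inside a first phase are

$$\eta=(m_0+\tau,\ -m_0+\tau),\qquad\zeta=(\kappa m_1+d-\tau,\ \kappa m_1-d+\tau),\qquad0<\tau<d .$$

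This is an invertible linear function of $(m_0,m_1,m_2,\tau)$, so these states form a nonempty open cone in $\mathbb R^4$. At $s=1$ the map $(x,y)\mapsto(\eta,\zeta)$ is continuous, and its image contains a neighborhood of $0$. The preimage of the cone is the required set. □

### 5.2. Semicontinuity and boundedness.

*One-sided semicontinuity.* Semicontinuity for one player is enough in Fan's minmax theorem [5], but not for the dynamics. Take $S=\Omega=[0,1]$, and let $g(\sigma,\omega)$ be the indicator of $\{\sigma\ge\omega\}$ or of $\{\sigma>\omega\}$. The first is jointly u.s.c. and the second is jointly l.s.c. Both mixed extensions have the saddle point $(\delta_1,\delta_1)$.

With $\theta(t)=(1-e^{-t})/2$, let

$$x(t)=y(t)=e^{-t}\delta_0+\int_0^te^{r-t}\delta_{\theta(r)}\,dr .$$

For $t>0$ this measure is carried by $[0,\theta(t))$. So in both games $U(\delta_{\theta(t)},y(t))=1$ and $U(x(t),\delta_{\theta(t)})=0$. We have a solution with $v\equiv1$. Its limit $(\delta_{1/2},\delta_{1/2})$ is not a saddle point.

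*Unbounded payoffs.* Estimate (4) can fail under (H1) alone, even on compact sets. Let

$$X=Y=\Sigma=\Big\{(x_k)_{k\ge1}:x_k\ge0,\ \sum_kx_k\le1\Big\}$$

with the product topology, and let $e_k$ be the unit vectors. Put

$$\Phi(x,y)=\sum_{k\ge1}2^{k+1}x_k\Big(y_{k+1}-k\sum_{j<k}y_j\Big)^+,\qquad U(x,y)=\Phi(x,y)-\Phi(y,x).$$

For each $y$ only finitely many of the positive parts are nonzero. So $\Phi$ is finite and nonnegative, continuous and linear in $x$, and convex and l.s.c. in $y$. Thus (H1) holds.

Start at the saddle point $(0,0)$. Let $p=q=e_k$ on $(1+2^{-k},1+2^{1-k})$ for $k\ge2$, and $p=q=e_1$ for $s>3/2$. Since $sQ_k(s)\le2^{-k}$ for $k\ge2$, we have $U(\cdot,Q(s))\le1/s$.

While $e_k$ is played, $Q_j=0$ for $j<k$ and $sQ_{k+1}=2^{-k-1}$. Hence $U(e_k,Q(s))=1/s$, so $e_k$ is a best response. By antisymmetry the same holds for player 2. This solution has $v(0)=0$ and $v(t)=2e^{-t}$ for $t>0$.

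### 5.3. Existence and regularity.

**Proposition 8.** *There is a bounded payoff satisfying (H1) on compact metrizable convex sets for which no solution starts from a certain initial condition.*

*Proof.* Take $X=[0,1]\times[-1,1]$, $Y=\Delta([0,1])$ and

$$U(x,y)=x_1+\int\min\{\omega^2-2\omega x_2+20x_1,\ \gamma(x_2,\omega)\}\,dy(\omega),$$

where $\gamma(x_2,0)=10+x_2$ and $\gamma(x_2,\omega)=12-x_2$ for $\omega>0$. The integrand is bounded, concave and uniformly Lipschitz in $x$, and l.s.c. in $\omega$. So (H1) holds. Note that $9\le\gamma\le13$.

The payoff is strictly increasing in $x_1$, so every best response of player 1 has first coordinate $1$. There the minimum equals $\gamma$, and $U$ is affine in $x_2$ with slope $m=2y(\{0\})-1$. For $x_1\le1/4$ the minimum equals its first argument, so $\mathrm{BR}_2(x)=\{\delta_{x_2^+}\}$.

Suppose that a solution starts from $x=(0,0)$ and $y=(\delta_0+\delta_1)/2$. For $t\le1/4$ we have $x_1(t)\le1/4$. By the Borel extension of (8) used in Section 4.3, $m(t)$ is absolutely continuous. Almost everywhere on $[0,1/4]$,

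$$\dot m+m=\begin{cases}\ \ 1&\text{if }x_2\le0,\\-1&\text{if }x_2>0,\end{cases}\qquad\qquad \dot x_2+x_2=\operatorname{sgn}m\quad\text{if }m\ne0 .$$

An absolutely continuous function has derivative $0$ almost everywhere on its zero set. Hence $m\ne0$ almost everywhere, and then $x_2\ne0$ almost everywhere.

It follows that $|m|+|x_2|$ has derivative $-(|m|+|x_2|)$ almost everywhere. This function vanishes at $t=0$, so $m\equiv0$, a contradiction. □

When solutions exist, the gap need not be continuous. Take $X=[0,1]$, $Y=\Sigma$ and

$$U(x,y)=3x-(2x-1)^+\inf_k2^ky_k .$$

The infimum is concave and u.s.c., with values in $[0,1]$. So (H1) and (H2) hold, and $\mathrm{BR}_1\equiv\{1\}$.

Starting from $(0,0)$ we have $P(s)=1-1/s$, and player 2 is indifferent for $s\le2$. Let $q=e_k$ on $(2-2^{1-k},2-2^{-k})$ for $k\ge1$, and $q=(2^{-k})_{k\ge1}$ for $s>2$. This is a solution with $A(Q(s))=3$ for $s<2$ and $A(Q(2))=5/2$, while $B(P(s))=3P(s)$ on $[1,2]$. So $v$ jumps at $t=\ln2$.

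### 5.4. Discrete counterpart.

In [9, Section 5] convergence is transferred from (3) to discrete fictitious play. No such transfer is possible under (H1) and (H2), as a variant of the classical game of naming the larger integer shows.

Let $S=\Omega=\{0,1,2,\dots,\infty\}$ with its usual compact topology. For nonzero actions let $g(\sigma,\omega)$ be $1$, $0$ or $-1$ according as $\sigma>\omega$, $\sigma=\omega$ or $\sigma<\omega$. Put $g(0,0)=0$ and $g(0,\omega)=-g(\omega,0)=1/2$ for $\omega\neq0$. Then $g$ is u.s.c. in $\sigma$ and l.s.c. in $\omega$, so part (ii) of the Theorem applies to the mixed extension.

However, the process in which both players choose $n$ at stage $n\ge1$ is a fictitious play. Its gap equals $2$ at every stage, and its empirical distributions converge to $(\delta_\infty,\delta_\infty)$, which is not a saddle point.
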